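# Processor-Optimal Sorting in the Parallel Comparison Model: A Threshold at $(\log n)^{1/2+o(1)}$ Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic sorting on the Parallel Comparison Model (PCM), in which only comparisons are charged. Sorting $n$ keys in $k\le\log n$ rounds is known to require $\Omega(n^{1+1/k})$ processors. We give a recursive algorithm that uses $O(n^{1+1/k})$ processors and $k+O(\log^3k)$ rounds for every $k\ge2$, with absolute constants. Consequently, the lower bound is tight for $\sqrt{\log n}\,(\log\log n)^{3/2}\le k\le\log n$. It also follows that the optimal number of rounds with $n\alpha$ processors is $(1+o(1))\log n/\log\alpha$ whenever $\alpha\to\infty$ and $\alpha=n^{o(1)}$. Conversely, we prove that $\omega(n^{1+1/k})$ processors are necessary when $2\le k=o(\sqrt{\log n})$. Our comparison graphs come from a counting argument, and we claim no efficient PRAM implementation.

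## 1 Introduction

A parallel algorithm spends processors to save time, and the basic question is how many processors a given saving costs. A sorting algorithm is usually called optimal if it runs in $O(\log n/\log\alpha)$ rounds on $n\alpha$ processors. This is a weak guarantee about processors, because a factor of two in the number of rounds is the difference between $\alpha$ and $\alpha^2$ processors per key. In this paper we determine the number of processors to within a constant factor, for all running times from slightly above $\sqrt{\log n}$ up to $\log n$.

### 1.1 The Model of Computation

The Parallel Comparison Model is due to Valiant [18]. The input is a set of $n$ distinct keys from a linearly ordered set. In each round, an algorithm with $p$ processors names at most $p$ pairs of keys and learns the order of each pair. Its choice may depend on all earlier answers, and computation between rounds is free. Unless we say otherwise, algorithms are deterministic and bounds are for the worst case.

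We write $P_k(n)$ for the least number of processors with which $n$ keys can be sorted in $k$ rounds. We write $T(n,p)$ for the least number of rounds with $p$ processors.

### 1.2 Sorting and Merging

#### 1.2.1 With a growing number of rounds

Valiant [18] merged two sorted arrays in $O(\log\log n)$ rounds on $n$ processors, and so sorted in $O(\log n\log\log n)$ rounds. The AKS network [1] and Cole's merge sort [8] reduce this to $O(\log n)$. Alon, Azar and Vishkin [3, 4] showed that $T(n,n\alpha)=\Theta(\log n/\log\alpha)$ for $2\le\alpha\le n$. In terms of processors, for $k\le\log n$, their lower bound is $\Omega(n^{1+1/k})$. Their upper bound, which rests on AKS, is $n^{1+O(1/k)}$ with a large constant in the exponent.

Sajith, Panda and Senko [16] recently gave a construction without AKS, for which they state the bound $O(\log n/\log\alpha)$. It is built on a procedure, Stratify, that turns sorted arrays into ordered buckets. They leave a recursive version of their algorithm as an open problem. Their paper is the starting point of ours, although we use none of its theorems.

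#### 1.2.2 With a fixed number of rounds

For fixed $k$, Häggkvist and Hell [11] proved the lower bound $\Omega(n^{1+1/k})$. Bollobás and Thomason [6] sorted in two rounds with $O(n^{3/2}\log n)$ processors. Pippenger [15] obtained $O(n^{1+1/k}(\log n)^{2-2/k})$, which Bollobás [5] improved by a power of $\log\log n$. The bound $O(n^{1+1/k}\log n)$ is recorded in [3]. Wigderson and Zuckerman [19] gave explicit algorithms with $n^{1+1/k+o(1)}$ processors.

Some excess over $n^{1+1/k}$ is unavoidable here. For fixed $k\ge2$, Alon and Azar [2] proved $P_k(n)=\Omega(n^{1+1/k}(\log n)^{1/k})$, whereas randomized algorithms need only $O(n^{1+1/k})$ expected comparisons [3]. To our knowledge, $P_k(n)=O(n^{1+1/k})$ was previously known only for $k=1$ and $k=\Omega(\log n)$.

### 1.3 Our Results

All constants below are absolute. For deterministic sorting on the PCM we prove:

1. For every $k\ge2$, $O(n^{1+1/k})$ processors suffice to sort in $k+O(\log^3k)$ rounds (Theorem 1).
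2. $P_k(n)=\Theta(n^{1+1/k})$ for $\sqrt{\log n}\,(\log\log n)^{3/2}\le k\le\log n$ (Corollary 1).
3. $T(n,n\alpha)=(1+o(1))\log n/\log\alpha$ if $\alpha=n^{o(1)}$ and $\alpha\to\infty$, however slowly (Corollary 2).
4. $P_k(n)=\Omega\big(n^{1+1/k}(\log n/k^2)^{1-1/k}\big)$ for $2\le k\le c\sqrt{\log n}$, for some $c>0$ (Theorem 2). So the range in item 2 is best possible, apart from the factor $(\log\log n)^{3/2}$ and the trivial case $k=1$.

The main new idea is to measure progress without certifying it in every round. One round with $\alpha$ comparisons per key lets us divide a set into polynomially many (in $\alpha$) *clusters*. The clusters need not be ordered among themselves, and we do not know which of their keys are misplaced. Yet in every order consistent with the answers, most keys lie within an $O(1/\alpha)$ fraction of the ranks from where their cluster predicts. An entropy argument shows that repeated clustering creates long chains, losing only a constant factor per round. The chains are then converted into true buckets. This conversion is needed only $O(\log k)$ times.

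### 1.4 Organization of this paper

Section 2 collects notation and known facts. Section 3 describes Procedure Cluster and shows that it produces long chains. Section 4 gives the version of Stratify that we need. Section 5 assembles the sorting algorithm. Section 6 proves the lower bound, and Section 7 lists open questions.

## 2 Preliminaries

Logarithms are to base 2. We write $u\prec v$ if $u<v$ follows by transitivity from the answers received. A *chain* is a set of keys that is linearly ordered by $\prec$, and so can be regarded as a sorted array. A *linear extension* is a linear order that contains $\prec$. Shannon entropy and mutual information are denoted by $H$ and $I$.

We use two published algorithms.

- **Valiant [18].** For $\beta\ge2$, two sorted arrays of total size $m$ can be merged with $\beta m$ processors in $O(\log(2+\log_\beta m))$ rounds.
- **Cole [8].** There is a constant $c_0\ge1$ such that $n$ keys can be sorted with $n$ processors in at most $c_0\log n$ rounds.

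For $n,k\ge2$, let $\beta=\beta(n,k)$ be the least power of two that is at least $n^{1/(2k)}$. Then
$$\beta\ge2,\qquad \beta^2\le4n^{1/k},\qquad n\le\beta^{2k}.$$
In particular, two arrays of total size $m\le2n$ can be merged with $\beta m$ processors in $O(\log k)$ rounds.

A group of at most $\beta$ arrays can be merged by merging all its pairs at once, with at most $\beta^2$ processors per key. Doing this along a $\beta$-ary tree gives a standard lemma.

**Lemma 1.** *For $n,k\ge2$, any $t$ sorted arrays of total size $n$ can be merged with $4n^{1+1/k}$ processors in $O(\lceil\log_\beta t\rceil\log k)$ rounds. In particular, $n$ keys can be sorted with that many processors in $O(k\log k)$ rounds.*

We also need the lower bound of [3, 4], in the following form.

**Lemma 2.** *If $n\alpha$ processors sort $n$ keys in $k$ rounds, then $(2\alpha+1)^k\ge n/e$. Hence $P_k(n)=\Omega(n^{1+1/k})$ for $k\le\log n$.*

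*Proof.* The outcome of a round is an acyclic orientation of a graph with at most $n\alpha$ edges. It is determined by its out-degrees, because two different orientations with equal out-degrees differ on a set of edges that contains a directed cycle. So a round has at most $\prod_v(\deg v+1)\le(2\alpha+1)^n$ outcomes, and $(2\alpha+1)^{nk}\ge n!\ge(n/e)^n$.

For $n\ge8$ and $k\le\log n$, the number $y=(n/e)^{1/k}$ is at least $\sqrt2$. Therefore $2\alpha\ge y-1\ge y/4\ge n^{1/k}/(4e)$. ∎

## 3 Procedure Cluster

Throughout this section, $\alpha\ge4$ is a power of two.

Let $S$ be a set of keys. For an integer $1\le r\le\alpha$, an *$r$-staircase* on $S$ is a function $f:S\to\{0,\dots,r\}$ such that $u\prec v$ implies $f(u)\le f(v)$.

Given a partition of a subset of $S$, choose in each part a most frequent value of $f$, and call it the value *predicted* by that part. A key whose value differs from the prediction of its part is an *error* of $f$. We want a partition with few parts on which every staircase has few errors.

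### 3.1 The comparison graph

Let $|S|=M>\alpha$, and identify $S$ with the set of positions $\{1,\dots,M\}$. Cut the positions into $B=\lceil M/\alpha\rceil\le2M/\alpha$ *blocks* of size at most $\alpha$.

For a permutation $\pi$ of the positions, the graph $\Gamma_\pi$ joins $u$ and $v$ if $u,v$ share a block or $\pi(u),\pi(v)$ share a block. It has fewer than $\alpha M$ edges. Define the *price* of an $r$-staircase to be
$$\kappa(r)=B\log\binom{\alpha+r}{r}+r .$$

For $Z\subseteq S$ and staircases $f_1,\dots,f_t$, the *class* $[v]$ of $v\in Z$ is the set of keys of $Z$ that agree with $v$ on every $f_i$. Put
$$\Phi(Z;f_1,\dots,f_t)=\sum_{v\in Z}\log\frac{M}{|[v]|}.$$
The next lemma says that cheap staircases cannot cut a large set into very small classes.

**Lemma 3.** *There is a permutation $\pi$ with the following property. For every outcome of the comparisons in $\Gamma_\pi$, every $Z\subseteq S$ with $|Z|\ge M/\alpha$, and every finite sequence of staircases $f_1,\dots,f_t$ of total price $\kappa$,*
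$$\Phi(Z;f_1,\dots,f_t)\le8|Z|\log\alpha+2\kappa. \tag{1}$$

*Proof.* Choose $\pi$ uniformly at random. Fix an integer $z\ge M/\alpha$ and a sequence $r_1,\dots,r_t$, and let $\kappa=\sum_i\kappa(r_i)$.

A *pattern* is a set of $z$ positions labelled by vectors from $\prod_i\{0,\dots,r_i\}$, such that the labels within each block form a chain in the coordinatewise order. To specify a pattern, it suffices to give the set of positions, an ordering of its part in each block, and a nondecreasing sequence of values for each block and each coordinate. So the number of patterns is at most
$$\binom Mz\,\alpha^z\prod_i\binom{\alpha+r_i}{r_i}^{B}\le(e\alpha^2)^z\,2^{\kappa-\sum_ir_i}.$$

Suppose that (1) fails for some outcome, some $Z$ of size $z$, and some $r_i$-staircases $f_i$. For $v\in Z$, write the label $(f_1(v),\dots,f_t(v))$ at position $v$. This gives a pattern, because the keys of a block have all been compared with one another. Writing the same label at position $\pi(v)$ gives a second pattern. The first pattern determines $\Phi$, and $\pi$ maps it onto the second while preserving labels.

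For a given pair of patterns there are at most $\prod_{v\in Z}|[v]|$ label-preserving bijections. Each of them is the restriction of $\pi$ with probability $(M-z)!/M!\le(e/M)^z$. So $\pi$ maps the first pattern onto the second with probability at most $e^z2^{-\Phi}$.

Summing over the pairs with $\Phi>8z\log\alpha+2\kappa$, the probability of a failure with these parameters is at most
$$(e\alpha^2)^{2z}\,4^{\kappa-\sum r_i}\cdot e^z\alpha^{-8z}4^{-\kappa}=(e^3\alpha^{-4})^z\,4^{-\sum r_i}\le12^{-z}\,4^{-\sum r_i}.$$
The sum of $4^{-\sum r_i}$ over all finite sequences of positive integers is $\sum_{t\ge0}3^{-t}=3/2$. The sum of $12^{-z}$ over $z\ge1$ is $1/11$. Hence the total probability of failure is less than 1. ∎

A suitable $\pi$ depends only on $M$ and $\alpha$. It can be found by exhaustive search, without any comparisons.

### 3.2 The procedure and its analysis

The refinement loop below is an increment argument of the kind used for weak regularity lemmas [10], with entropy as the potential, as in [17]. Lemma 3 is what keeps the number of clusters polynomial in $\alpha$.

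---

**Procedure Cluster$(S,\alpha)$**

**Input:** A set $S$ of $M$ keys.

**Output:** A partition of $S$ into clusters.

**Step 1:** If $M\le\alpha$, return the partition into single keys. Otherwise make the comparisons of $\Gamma_\pi$, with $\pi$ from Lemma 3. Set $Z=S$.

**Step 2:** Start with the empty sequence of staircases, so that $Z$ is a single class. While some $r$-staircase has more than $4\kappa(r)$ errors on the current classes of $Z$, append it to the sequence.

**Step 3:** Declare every class of size at least $M\alpha^{-32}$ a cluster, and remove it from $Z$.

**Step 4:** If $|Z|\ge M/\alpha$, return to Step 2. Otherwise declare $Z$, if it is nonempty, one more cluster.

---

*Remark.* Only Step 1 makes comparisons.

Consider one execution of Step 2. When a staircase is appended, the class of each of its errors shrinks by a factor of at least two, and no class grows. So $\Phi$ increases by more than four times the price. The loop ends, since each iteration strictly refines the partition.

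Let $\kappa$ be the total price at the end of the loop. By Lemma 3,
$$4\kappa\le\Phi\le8|Z|\log\alpha+2\kappa,$$
and therefore $\Phi\le16|Z|\log\alpha$. The terms of $\Phi$ are nonnegative, so at least half of them are at most $32\log\alpha$. Thus Step 3 removes at least half of $Z$, and it creates at most $\alpha^{32}$ clusters.

Number the passes through Steps 2 and 3 from $0$. Pass $i$ starts with at most $2^{-i}M$ keys, so there are at most $\log\alpha+1$ passes. The number of clusters is at most $(\log\alpha+1)\alpha^{32}+1\le\alpha^{33}$.

Now let $f$ be any $r$-staircase. By the stopping rule of Step 2, $f$ has at most $\min\{2^{-i}M,\,4\kappa(r)\}$ errors on the clusters of pass $i$. Since $r\le\alpha<M$,
$$\kappa(r)\le\frac{Mr}{\alpha}\Big(2\log\frac{2e\alpha}{r}+1\Big)=O\big(M(r/\alpha)^{2/3}\big).$$
Using $\min\{a,b\}\le a^{1/4}b^{3/4}$, the total number of errors is at most
$$\frac M\alpha+\sum_{i\ge0}(2^{-i}M)^{1/4}(4\kappa(r))^{3/4}=O\big(M\sqrt{r/\alpha}\big).$$
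We have proved:

**Lemma 4.** *Cluster$(S,\alpha)$ takes at most one round with $\alpha|S|$ processors and returns at most $\alpha^{33}$ clusters. For $1\le r\le\alpha$, every $r$-staircase on $S$ has at most $c_1|S|\sqrt{r/\alpha}$ errors on them, where $c_1$ is an absolute constant.*

### 3.3 From clusters to chains

---

**Procedure Grow$(V,\alpha,K)$**

**Input:** A set $V$ of $n$ keys, and an integer $K\ge1$ with $\alpha^{33K}\le n$.

**Step:** Let $V$ be the only cluster of level $0$. For $j=0,\dots,K-1$, apply Cluster to all clusters of level $j$ in parallel. The outputs are the clusters of level $j+1$.

---

The clusters themselves will be discarded. What we keep is the order $\prec$ learned along the way.

**Lemma 5.** *Grow$(V,\alpha,K)$ takes at most $K$ rounds with $\alpha n$ processors. Afterwards, for every $0<\eta\le1$, every set of at least $\eta n$ keys contains a chain of size at least*
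$$\alpha^{K-1}(\eta^5/c_2)^K,$$
*where $c_2\ge1$ is an absolute constant.*

*Proof.* The resource bounds follow from Lemma 4. Let $|Z|\ge\eta n$, and let $L$ be the size of a longest chain in $Z$. We label $Z$ with at most $L\alpha$ labels, and show that each level of clusters reveals nearly $\log\alpha$ bits of the label.

*The labels.* As in Mirsky's theorem [13], define the *height* of $v\in V$ as the largest size of a chain in $Z$ all of whose keys are $\preceq v$. Height is nondecreasing along $\prec$. It increases strictly from $u$ to $v$ if $u\prec v$ and $v\in Z$. On $Z$ it takes values in $\{1,\dots,L\}$.

List $V$ so that every cluster of every level is contiguous. For each height, colour the keys of $Z$ of that height cyclically with $\alpha$ colours, in the order of this list. The label $b(v)$ of $v\in Z$ consists of its height and its colour. Each label occurs at most $\lceil|S|/\alpha\rceil$ times in any cluster $S$.

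Define a linear order $\sigma$ on $V$ as follows. Arrange the keys by increasing height. Within one height, put the keys of $Z$ first, colour by colour, and then the other keys in an order consistent with $\prec$. By the properties of height, $\sigma$ is a linear extension. The keys with a given label are consecutive in $\sigma$.

*One level.* Let $v$ be uniformly random in $Z$. Write $b=b(v)$, and let $S_j$ be the cluster of level $j$ that contains $v$. Fix $j<K$. Cut each cluster $S$ of level $j$, in the order $\sigma$, into consecutive segments of size $\lceil|S|/\alpha\rceil$, the last of which may be shorter. For each key, let $q\in\{0,\dots,\alpha-1\}$ be the index of its segment. We estimate three conditional entropies of $q=q(v)$.

(a) Given $S_j$, each value of $q$ has probability at most $\lceil|S_j|/\alpha\rceil/|Z\cap S_j|$. There are at most $\alpha^{33j}\le n/\alpha$ clusters of level $j$. So the expectation of this ratio is at most $(2n/\alpha)/|Z|\le2/(\eta\alpha)$. By Jensen's inequality,
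$$H(q\mid S_j)\ge\log(\eta\alpha/2).$$

(b) The keys of a cluster $S$ with a given label are consecutive in $\sigma$, and there are at most $\lceil|S|/\alpha\rceil$ of them. They meet at most two segments. Hence
$$H(q\mid b,S_j)\le1.$$

(c) For an integer $0\le s\le\log\alpha$, the function $\lfloor q/2^s\rfloor$ is an $(\alpha/2^s)$-staircase on each cluster of level $j$. By Lemma 4, it has at most $c_1n2^{-s/2}$ errors in total on the clusters of level $j+1$. For $s=\log\alpha$ it is constant and has no errors.

Let $s(v)$ be the least $s$ for which $v$ is not an error. Then
$$\mathbb E\,s(v)=\sum_{s\ge0}\Pr[s(v)>s]\le\sum_{s\ge0}\min\{1,\,c_12^{-s/2}/\eta\}\le2\log(1/\eta)+O(1).$$
Given $S_{j+1}$, we can encode $q$ by writing $s(v)$ in unary, followed by the $s(v)$ lowest bits of $q$. The remaining bits are the prediction of $S_{j+1}$. This code is prefix-free and has length $2s(v)+1$. Hence
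$$H(q\mid S_{j+1})\le4\log(1/\eta)+O(1).$$

*All levels.* By the chain rule, $I(q;S_{j+1}\mid S_j)\le I(b;S_{j+1}\mid S_j)+H(q\mid b,S_j)$. Since $S_{j+1}$ determines $S_j$, this gives
$$H(b\mid S_j)-H(b\mid S_{j+1})\ge H(q\mid S_j)-H(q\mid S_{j+1})-H(q\mid b,S_j)\ge\log(\alpha\eta^5/c_2)$$
for an absolute constant $c_2\ge1$. Summing over $0\le j<K$, we get
$$\log(L\alpha)\ge H(b)\ge K\log(\alpha\eta^5/c_2).\qquad∎$$

## 4 Procedure Stratify

This procedure converts sorted arrays into ordered buckets. We keep the name used in [16], and also the term *bristles* for the splitters. A similar step appears in [9]. Here the number of arrays may be very large, so we find the bristles by repeated merging and thinning, in the manner of Munro and Paterson [14]. The processors freed by thinning allow the fan-in to grow doubly exponentially.

---

**Procedure Stratify$(n,k,X_1,\dots,X_t)$**

**Input:** Integers $n,k\ge2$, and sorted arrays $X_1,\dots,X_t$ of size $L$ each, with $tL\le n$.

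**Output:** A sequence of buckets that partitions the keys, with every key smaller than all keys of later buckets.

**Step 1:** Let $t'<2t$ be the least power of two with $t'\ge t$. Add $t'-t$ arrays of $L$ distinct dummy keys each, larger than all real keys. Set $w=1$.

**Step 2:** There are now $t'/w$ arrays of size $L$. If $w<t'$, put $g=\min\{t'/w,\ \beta w\}$ and merge the arrays in groups of $g$. In each merged array keep only positions $g,2g,\dots,Lg$. Replace $w$ by $gw$ and repeat this step.

**Step 3:** Call the keys of the one remaining array the bristles. Merge this array with each $X_i$. Put two real keys in the same bucket if they have the same number of bristles less than or equal to them.

---

An iteration of Step 2 is carried out by at most $(t'/w)g/2\le\beta t'/2$ pairwise merges, with $2\beta L$ processors each. It takes $O(\log k)$ rounds and at most $\beta^2t'L\le8n^{1/k}tL$ processors. Step 3 obeys the same bounds.

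After $i$ iterations, $w=\min\{t',\beta^{2^i-1}\}$. Since $t'\le\beta^{2k+1}$, the number $J$ of iterations is at most $\lceil\log(2k+2)\rceil\le\log k+3$.

For a key $y$, let $N(y)$ be $w$ times the number of keys in the current arrays that are at most $y$. Initially $N(y)$ is the rank of $y$. In one iteration, each of the $t'/(gw)$ groups lowers $N(y)$ by an amount in $[0,gw)$. So the final value of $N(y)$ lies between $\operatorname{rank}(y)-Jt'$ and $\operatorname{rank}(y)$. All keys of a bucket have the same final value, so a bucket has at most $Jt'+1$ keys. In summary:

**Lemma 6.** *Stratify takes $O(\log^2k)$ rounds with $8n^{1/k}$ processors per input key. Its buckets have size at most $2t(\log k+4)$.*

## 5 A Recursive Algorithm for Sorting on the PCM

Fix the constants
$$C=4\cdot5^{20}c_2^2,\qquad\theta=\frac1{66(1+c_0\log C)}.$$
Choose $k_0$ so that $\lfloor\theta k\rfloor\ge1$ and $2(\log k+4)\le2^{\lfloor\theta k\rfloor}$ for all $k\ge k_0$.

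Lemma 5 puts most keys into long chains, but it allows a few keys to be in much shorter ones. Those keys end up in larger buckets. The algorithm gives them more processors, and the analysis shows that they are rare enough for this to be affordable.

---

**Procedure Sort$(V,k)$**

**Input:** A set $V$ of $n$ keys, and an integer $k\ge2$.

**Processors:** $Cn^{1+1/k}$.

**Step 1:** If $c_0\log n\le k$, sort by Cole's algorithm and stop. Otherwise, if $k<k_0$, sort by Lemma 1 and stop.

**Step 2:** Let $K=\lfloor\theta k\rfloor$, and let $\alpha$ be the largest power of two not exceeding $Cn^{1/k}$. Call Grow$(V,\alpha,K+1)$.

**Step 3:** For $i=1,\dots,\lceil\log n\rceil$ in turn, form a group $G_i$ as follows. Put
$$L_i=\big\lceil\alpha^K(2^{-5i}/c_2)^{K+1}\big\rceil.$$
While at least $2^{-i}n$ keys are unassigned, choose a chain of exactly $L_i$ unassigned keys and assign it to $G_i$.

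**Step 4:** For all nonempty groups in parallel, apply Stratify, with parameters $n$ and $k$, to the chains of the group.

**Step 5:** For all buckets $Y$ in parallel, call Sort$(Y,k-K)$. Each group is now sorted.

**Step 6:** Merge the groups by Lemma 1.

---

*Correctness.* If Step 2 is reached, then $k<c_0\log n$, and so $\log\alpha\le(1+c_0\log C)(\log n)/k$. Hence
$$33(K+1)\log\alpha\le66\,\theta k\log\alpha\le\log n,$$
as Grow requires. The chains of Step 3 exist by Lemma 5, and finding them needs no comparisons. After the last value of $i$, no key is unassigned. Moreover $|G_i|\le2^{1-i}n$ for every $i$. Finally, $k-K\ge2$, so the recursive calls are legitimate.

*Processors.* Only Step 5 needs an argument. By Lemma 6 and the choice of $k_0$, a bucket of $G_i$ has size $m\le2^Kn/L_i$. Since $K+1\le2K$ and $\alpha>Cn^{1/k}/2$,
$$m\le n\left(\frac{2c_2^2\,2^{10i}}{\alpha}\right)^K\le n^{(k-K)/k}\,y_i^K,\qquad\text{where } y_i=\frac{2^{10i}}{5^{20}}.$$
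Put $\gamma=K/(k-K)$, which is at most $1/20$. The recursive call on this bucket uses
$$Cm^{1+1/(k-K)}\le Cm\,n^{1/k}y_i^\gamma$$
processors. So Step 5 uses at most $Cn^{1+1/k}\sum_i(|G_i|/n)\,y_i^\gamma$ processors in all.

The weights $|G_i|/n$ sum to 1, and
$$\sum_i\frac{|G_i|}{n}\,y_i^{1/20}\le\sum_{i\ge1}\frac{2^{1-i}\,2^{i/2}}{5}=\frac{2}{5(\sqrt2-1)}<1.$$
The function $x\mapsto x^{20\gamma}$ is concave and increasing, so $\sum_i(|G_i|/n)\,y_i^\gamma\le1$. The recursive calls therefore fit within the budget, with the same constant $C$.

*Rounds.* Let $R(k)$ be the largest number of rounds taken by Sort$(V,k)$, over all $V$. For $k<k_0$ we have $R(k)=O(1)$. For larger $k$, Step 2 takes at most $K+1$ rounds and Step 4 takes $O(\log^2k)$. Step 6 merges at most $\lceil\log n\rceil\le2k\log\beta\le2k\beta$ arrays, so it also takes $O(\log^2k)$ rounds. Hence
$$R(k)\le\max\big\{k,\ R(k-K)+K+O(\log^2k)\big\}.$$
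Since $K\ge\theta k/2$, the recursion has depth $O(\log k)$. It follows that $R(k)\le k+O(\log^3k)$, which is our main result.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n\ge1$ and $k\ge2$, $n$ keys can be sorted deterministically on the PCM with $Cn^{1+1/k}$ processors in $k+O(\log^3k)$ rounds.*

**Corollary 1.** *If $\sqrt{\log n}\,(\log\log n)^{3/2}\le k\le\log n$, then $P_k(n)=\Theta(n^{1+1/k})$.*

*Proof.* The lower bound is Lemma 2. For the upper bound we may assume that $n$ is large. Apply Theorem 1 with a parameter $k'=k-O(\log^3k)\ge k/2$, chosen so that the algorithm takes at most $k$ rounds. In the stated range,
$$n^{1/k'-1/k}=2^{O(\log n\,\log^3k/k^2)}=O(1).\qquad∎$$

**Corollary 2.** *For $2C\le\alpha\le n$,*
$$\frac{\log(n/e)}{\log(2\alpha+1)}\ \le\ T(n,n\alpha)\ \le\ \frac{\log n}{\log(\alpha/C)}+O\big(\log^3(2+\log_\alpha n)\big).$$
*In particular, $T(n,n\alpha)=(1+o(1))\log n/\log\alpha$ if $\alpha\to\infty$ and $\alpha=n^{o(1)}$.*

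*Proof.* Use Lemma 2 for the lower bound. For the upper bound, use Theorem 1 with $k=\lceil\log n/\log(\alpha/C)\rceil=O(\log_\alpha n)$. ∎

## 6 A Lower Bound for Fewer Rounds

We now show that Corollary 1 fails when $2\le k=o(\sqrt{\log n})$. Our adversary keeps pairs of layered sequences whose relative position is undecided. It combines the choice of a lightly compared diagonal, as in the merging lower bound of Borodin and Hopcroft [7], with a search for mutually nonadjacent sets in the style of Kővári, Sós and Turán [12]. As in [3, 4], it must keep almost all keys in play, since the number of rounds is not fixed.

Let $2\le k\le c\sqrt{\log n}$, where $c>0$ is a sufficiently small constant. Suppose that an algorithm sorts in $k$ rounds with $n\alpha$ processors. We may assume that $n$ is a power of two and, by Lemma 2, that $\alpha\ge n^{1/k}$. Both assumptions affect the result by a constant factor only.

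Let $\lambda\ge1$ be the largest power of two not exceeding $\log n/(560k^2)$. Put $\rho=2^{140\lambda}$, and let $h$ be the power of two in $[\log n,\,2\log n)$. Both $\rho^k$ and $h$ are at most $n^{1/(4k)}$, so
$$h\rho^k\le\alpha. \tag{2}$$

### 6.1 Ladders

A *ladder* of *width* $\ell$ and *thickness* $M$ consists of disjoint *layers* $A_1,\dots,A_{h\ell}$ and $B_1,\dots,B_{h\ell}$, each with $M$ keys. A *shift* $s\in\{0,\dots,\ell-1\}$ puts $A_u$ at position $u$ and $B_u$ at position $u+s$. One key precedes another in the ladder if its position is smaller under every shift.

Thus two keys are incomparable exactly when they share a layer, or when they lie in $B_u$ and $A_{u'}$ with $u\le u'<u+\ell$. The number of incomparable pairs is at least $(h-1)\ell^2M^2$, which is at least $\ell M/4$ times the number of keys in the ladder.

**Lemma 7.** *Let $X$ and $Y$ be disjoint sets of $m$ keys each in a graph. Suppose that at most $dm$ edges join $X$ to $Y$, and that at most $\ell dm$ edges lie inside $X$ or inside $Y$, where $d\ge h\rho$ and $\ell$ is a positive integer. Let $\ell'=\rho\ell$, and let $M'$ be a positive integer with $\ell'M'\le\lambda m/d$.*

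*Then there is a ladder of width $\ell'$ and thickness $M'$, with its $A$-layers in $X$ and its $B$-layers in $Y$, in which no incomparable pair is an edge.*

*Proof.* Discard the keys with more than $4d$ neighbours in the other set, or more than $8\ell d$ neighbours in their own set. The remaining sets $X^\circ$ and $Y^\circ$ have at least $m/2$ keys each.

Put $W=\ell'M'$. On each side, divide the layers to be built into $h$ consecutive *runs* of $\ell'$ layers, so that a run holds $W$ keys. We fill the layers one key at a time, beginning with all the $A$-layers in order.

A key on the side being filled is *barred* if it has already been used, or if it is adjacent to a key of the current layer. The number of barred keys is always at most
$$hW+8\ell dM'\le9\lambda m/\rho\le m/4.$$

For $1\le t\le h$, let $Y_t$ be the set of keys of $Y^\circ$ that have no neighbour among the keys placed so far in the $A$-runs $t$ and $t+1$. A new key affects at most two of these sets. Take a random unbarred key of $X^\circ$. The expected fraction of a given $Y_t$ that is adjacent to it is at most $4d/(m/4)$. So some unbarred key is adjacent to at most a $32d/m$ fraction of each affected set, and we choose such a key.

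Now $32d/m\le32\lambda/W\le32\lambda/\rho\le1/2$, and $1-x\ge4^{-x}$ for $0\le x\le1/2$. Each $Y_t$ is affected at most $2W$ times. So when the $A$-layers are complete,
$$|Y_t|\ge\frac m2\,4^{-64dW/m}\ge m\,2^{-128\lambda-1}>9\lambda m/\rho .$$
We can therefore fill the $B$-run $t$ with unbarred keys of $Y_t$. Every $A$-layer that is incomparable with a layer of this run belongs to $A$-run $t$ or $t+1$. Hence no incomparable pair is an edge. ∎

### 6.2 The adversary

After round $j$, for $1\le j\le k-1$, the adversary holds a partial order consistent with all its answers. This order is a linearly ordered sequence of single keys and of ladders of width $\rho^j$. The ladders may have different thicknesses, all of them powers of two.

Let $\varphi(v)$ be the logarithm of the thickness of the ladder containing $v$, with $\varphi(v)=0$ for a single key. Let $\Psi_j$ be the average of $\varphi$ over all $n$ keys.

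Consider round $j+1\le k-1$, and put $\ell=\rho^j$ and $\ell'=\rho\ell$. The comparisons requested in this round form a graph with at most $n\alpha$ edges. The adversary proceeds in three steps.

**Step 1: Choose shifts.** Two keys from opposite sides of a ladder have the same position under at most one shift. In each ladder, choose a shift under which at most a $1/\ell$ fraction of the edges between its sides join keys of equal position. Order its keys by position.

Two layers at the same position form a *slot*. The keys of unpaired layers become single keys. They are at most a $1/h$ fraction of all keys, and $\varphi\le\log n\le h$. So this lowers the average of $\varphi$ by at most 1.

In the first round this step is omitted. Instead, two arbitrary halves of the input form one slot, and we set $\Psi_0=\log(n/2)$.

**Step 2: Cut each slot into ladders.** Take a slot with two layers of $M$ keys each. Suppose it has $e_\times$ edges between the layers and $e_\circ$ edges inside them. Let $d$ be the least power of two such that
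$$d\ge\frac\alpha\ell+\frac{e_\times}{M}+\frac{e_\circ}{\ell M}.$$
By (2), $d\ge h\rho$. For $i=1,2,\dots$, put
$$M_i=\frac{\lambda M}{4^i\,d\,\ell'}.$$
If $M_i\ge1$, remove ladders of width $\ell'$ and thickness $M_i$ until exactly $2^{-i}M$ keys remain in each of the two layers. At the first $i$ with $M_i<1$, stop, and make the remaining keys single.

These ladders are supplied by Lemma 7, applied with the current layer size $m\ge2^{-i}M$ and with $2^id$ in place of $d$. Each ladder takes $h\ell'M_i$ keys from each layer. This is a power of two not exceeding $2^{-i}M$, so the count comes out exactly.

**Step 3: Answer.** Order the new ladders and single keys within each position arbitrarily. The new partial order extends the old one, and every requested pair is comparable in it. The adversary answers according to this order.

We now estimate $\Psi_{j+1}$. In a slot, a $2^{-i}$ fraction of the keys gets thickness $M_i$, as long as $M_i\ge1$. The remaining keys get $\varphi=0$, which exceeds $\log M_i$ for all later $i$. So the new average of $\varphi$ over the slot is at least
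$$\sum_{i\ge1}2^{-i}\log M_i=\log M-\log(d\ell)-\log(\rho/\lambda)-4 .$$
By the choice of shifts,
$$\sum_{\text{slots}}2M\cdot d\ell\le2\alpha n+4\sum_{\text{slots}}(\ell e_\times+e_\circ)\le6\alpha n .$$
Give each key in a slot the value $d\ell$, and give every other key the value 1. These values have average at most $7\alpha$, so by concavity their logarithms have average at most $\log(7\alpha)$. Altogether,
$$\Psi_{j+1}\ge\Psi_j-\log(256\,\alpha\rho/\lambda).$$
After $k-1$ rounds, therefore,
$$2^{\Psi_{k-1}}\ge\frac n2\left(\frac{\lambda}{256\,\alpha\rho}\right)^{k-1}. \tag{3}$$

In the last round the algorithm must compare every incomparable pair. Indeed, such a pair is adjacent in some linear extension, and exchanging its two keys changes the answer to no other comparison. By the count in Section 6.1 and convexity,
$$n\alpha\ge\frac{\rho^{k-1}}4\sum_v\big(2^{\varphi(v)}-1\big)\ge\frac{\rho^{k-1}n}{4}\big(2^{\Psi_{k-1}}-1\big).$$
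Since $\rho^{k-1}\le\alpha$, this gives $5\alpha\ge\rho^{k-1}2^{\Psi_{k-1}}$. With (3), we obtain
$$\alpha^k\ge\frac n{10}\left(\frac\lambda{256}\right)^{k-1}.$$
As $\lambda=\Theta(\log n/k^2)$, taking $k$-th roots proves the lower bound.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for $2\le k\le c\sqrt{\log n}$,*
$$P_k(n)\ge c\,n^{1+1/k}\left(\frac{\log n}{k^2}\right)^{1-1/k}.$$
*In particular, $P_k(n)=\omega(n^{1+1/k})$ whenever $2\le k=o(\sqrt{\log n})$.*

## 7 Conclusion

For deterministic sorting on the PCM, we have shown that:

1. $\Theta(n^{1+1/k})$ processors are necessary and sufficient for $k$ rounds when $\sqrt{\log n}\,(\log\log n)^{3/2}\le k\le\log n$.
2. This many processors do not suffice when $2\le k=o(\sqrt{\log n})$.
3. The leading constant in the bound $\Theta(\log n/\log\alpha)$ is 1 when $\alpha\to\infty$ and $\alpha=n^{o(1)}$.

We have not determined the order of $P_k(n)$ in the window between $\sqrt{\log n}$ and $\sqrt{\log n}\,(\log\log n)^{3/2}$. Our constant $C$ is large, so the leading constant for a fixed $\alpha$ also remains open. Finally, it would be useful to have an explicit permutation for Lemma 3 and an efficient way to find the clusters.
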